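# Minimax Rates for Learning Entropic Transport Plans from Finite Classes of Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Mokrov et al. (2024) learn an entropic optimal transport (EOT) plan from unpaired samples by fitting one energy potential. For the quadratic cost on the unit ball of $\mathbb R^D$ and a class of $2^k$ bounded potentials containing the true one, their generalization bound gives KL error $O(\varepsilon^{-1}\sqrt{k/n})$. We determine how far any learner can improve this. For small $\varepsilon$, $k\le 2^D$ and $k\Lambda^2\le n\le e^{\gamma\Lambda}$, with $\gamma$ a universal constant, the minimax error has exact order $\Lambda\sqrt{k/n}$, where

$$\Lambda\asymp\varepsilon^{-1/2}\ \ (D=1),\qquad \Lambda\asymp\frac{1}{\varepsilon\log^2(1/\varepsilon)}\ \ (D=2),\qquad \Lambda\asymp\varepsilon^{-1}\ \ (D\ge3).$$

Thus the bound is optimal from dimension three on, up to exponentially large sample sizes. In dimensions one and two a mixture of energy-based plans improves on it, while no learner that returns a single potential does. The planar logarithm comes from a sharp discrete version of Sard's theorem. In the same range of sample sizes (with $k=1$), we also obtain the minimax squared Hellinger risk of estimating the coupling density for arbitrary marginals: up to constants for $D=3$, and up to logarithms for $D=2,4$.

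## 1 Introduction

Neural EOT solvers learn a conditional distribution $\pi^*(\cdot|x)$ without seeing any sample from it. They see only a sample from the source distribution and an independent sample from the target. Mokrov et al. (2024) showed that the conditional distributions are energy-based models (EBMs) sharing one potential. They bounded the KL error of the learned plan by Rademacher complexities divided by the regularization $\varepsilon$.

For a class of $2^k$ bounded potentials containing the true one, that bound has order $\varepsilon^{-1}\sqrt{k/n}$. With paired samples, mixture estimators achieve $k/n$ for every $\varepsilon$ (Yang & Barron, 1999). Fast rates are also known for unpaired samples, but they assume a well-mixed reference process (Puchkin et al., 2025) or carry constants exponential in $1/\varepsilon$ (Rigollet & Stromme, 2025). The closest lower bound (Leung et al., 2026) concerns unrestricted marginals in dimension $D>4$, and its dependence on $\varepsilon$ comes from a growing number of unknown parameters. We show that a *single unknown bit* already forces the whole factor $\varepsilon^{-1}$ in $\mathbb R^3$.

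**Contributions.** All results concern the quadratic cost on the unit ball. The lower bounds assume that $\varepsilon$ is small.

1. We find the optimal factor $\Lambda$ in the stability bound for EOT plans in squared Hellinger distance, under total variation changes of the marginals (§3.1).
2. We give a learner with error $O(\Lambda\sqrt{k/n})$ for classes of $2^k$ bounded potentials containing the true one, where $k\le2^D$ (§3.2).
3. We prove the matching lower bound for all learners when $k\Lambda^2\le n\le e^{\gamma\Lambda}$. We also show that single-potential learners pay $\varepsilon^{-1}$ in every dimension when $n\le e^{\gamma/\varepsilon}$ (§3.3).
4. We show that the rate of Leung et al. (2026) does not extend to $D\le3$, and find the correct rate for $D=3$ when $\varepsilon^{-2}\le n\le e^{\gamma/\varepsilon}$ (§3.4).

**Notations.** The sets $\mathcal X,\mathcal Y$ are compact subsets of the closed unit ball of $\mathbb R^D$, the cost is $c(x,y)=\frac12|x-y|^2$, and $0<\varepsilon\le1$. For finite measures, $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For probability measures, $h^2\le\mathrm{KL}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, independent even of $D$. For $0<\eta\le1$ we put

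$$\Lambda_1(\eta)=\eta^{-1/2},\qquad \Lambda_2(\eta)=\frac1{\eta\log^2(e^2/\eta)},\qquad \Lambda_D(\eta)=\eta^{-1}\quad(D\ge3).$$

For $\eta>1$ we put $\Lambda_D(\eta)=\Lambda_D(1)$. These functions are nonincreasing and at least $1/4$.

## 2 Background

### 2.1 Entropic optimal transport

The EOT plan $\pi^*$ between $\mathbb P$ and $\mathbb Q$ minimizes $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mathbb P\times\mathbb Q)$ over couplings. Denote the minimum by $V(\mathbb P,\mathbb Q)$. We use the standard duality theory (Nutz, 2021). The plan has density

$$\rho=\frac{d\pi^*}{d(\mathbb P\times\mathbb Q)}=e^{(\varphi(x)+\psi(y)-c(x,y))/\varepsilon},\qquad \varphi(x)=-\varepsilon\log\int e^{(\psi(y)-c(x,y))/\varepsilon}d\mathbb Q(y),\tag{1}$$

with the symmetric formula for $\psi$. Both potentials are continuous, with oscillation at most $\max_{\mathcal X\times\mathcal Y}c$. Moreover, $V(\mathbb P,\mathbb Q)$ is the maximum of $\int\varphi\,d\mathbb P+\int\psi\,d\mathbb Q$ over pairs related by the second formula in (1), and it is attained at the potentials of $\pi^*$.

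We call a measure *Gibbs* if it equals $e^{-c/\varepsilon}$ times a finite product measure. Every EOT plan is Gibbs.

### 2.2 Energy-guided learning

Let $\mathcal Y$ have positive volume. A potential $f\in\mathcal C(\mathcal Y)$ defines

$$\frac{d\mu_x^f}{dy}=\frac{e^{(f(y)-c(x,y))/\varepsilon}}{Z(f,x)},\qquad d\pi^f(x,y)=d\mu^f_x(y)\,d\mathbb P(x),$$

where $Z(f,x)$ is the normalizing constant. Given $N$ samples from $\mathbb P$ and $M$ from $\mathbb Q$, Mokrov et al. (2024) maximize the empirical weak dual objective over a class $\mathcal F$. Their Theorem 4 states that the maximizer $\hat f$ satisfies

$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\hat f})\le\frac4\varepsilon\big[\mathcal R_N(\mathcal F^C,\mathbb P)+\mathcal R_M(\mathcal F,\mathbb Q)\big]+\inf_{f\in\mathcal F}\mathrm{KL}(\pi^*\|\pi^f).$$

Here $\mathcal R$ is the Rademacher complexity and $\mathcal F^C=\{-\varepsilon\log Z(f,\cdot):f\in\mathcal F\}$.

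For an integer $k\ge1$, a *$k$-bit problem* is a triple $(\mathcal X,\mathcal Y,\mathcal F)$ with $\mathcal F\subset\mathcal C(\mathcal Y)$, $|\mathcal F|\le2^k$, and $\|f\|_\infty\le1$ for all $f\in\mathcal F$. A pair of absolutely continuous marginals is *realizable* if $\pi^*=\pi^f$ for some $f\in\mathcal F$. Throughout, $n=\min(N,M)$. For realizable pairs, Massart's finite class lemma turns the bound above into

$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\hat f})\lesssim\varepsilon^{-1}\sqrt{k/n}.\tag{2}$$

A *learner* knows the problem and $\varepsilon$, receives the two independent samples, may randomize, and returns any Markov kernel $\hat\pi(\cdot|x)$. We write $d\hat\pi=d\hat\pi(y|x)\,d\mathbb P(x)$ and study

$$\mathfrak M=\sup_{k\text{-bit problems in }\mathbb R^D}\ \inf_{\text{learners}}\ \sup_{\text{realizable }(\mathbb P,\mathbb Q)}\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi).$$

## 3 The limits of learning entropic plans

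We first relate the stability of plans to a geometric problem (§3.1). We then derive a learner (§3.2), prove its optimality (§3.3), and turn to unrestricted marginals (§3.4). The proofs are in Appendix A.

### 3.1 Ladders and the stability of entropic plans

Consider two heavy clusters joined by a chain of $L$ light ones. A surplus of mass $n^{-1/2}$ in one heavy cluster is hard to detect. If the surplus has to pass through every link, it changes $L$ conditional distributions. For this to happen, a jump over $r$ links should cost at least a constant times $r\varepsilon$. This motivates the following definition.

**Definition 1.** A sequence $z_1,\dots,z_L\in\mathbb R^D$ is an *$\eta$-ladder* if $|z_i-z_j|^2\ge\eta|i-j|$ for all $i,j$.

**Theorem 1 (Length of ladders).**

(a) Every $\eta$-ladder in the unit ball of $\mathbb R^D$ has length $L\lesssim\Lambda_D(\eta)$.

(b) Let $\kappa=1/360$. For every $R\ge2$, the ball of radius $R$ in $\mathbb R^D$ contains a $\kappa$-ladder of length $L\gtrsim\Lambda_D(R^{-2})$ with $|z_{i+1}-z_i|=1$ for all $i$.

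In the plane, part (a) says that $L\ge2$ points with $|z_i-z_j|\ge\sqrt{|i-j|}$ have diameter $\gtrsim\sqrt L\log L$. A volume count gives only $\sqrt L$.

The next result shows that a large change of the plan always produces a long ladder. Let $\pi,\pi'$ be finite measures with $d\pi'=e^{a(x)-b(y)}d\pi$, where $a,b$ are bounded and measurable. Put $\nu=|\pi'-\pi|$ and

$$\delta=\sup_t|(\pi'-\pi)(a>t)|+\sup_t|(\pi'-\pi)(b>t)|,\qquad J_T=\int\min(|a-b|,T)\,d\nu.\tag{3}$$

The quantity $\delta$ compares only the marginals, and only on level sets. The quantity $J_T$ is the symmetrized KL divergence with its logarithm truncated at $T$.

**Theorem 2 (Sharp stability).** If $\pi,\pi'$ as above are Gibbs probability measures, then for every $T\ge1$,

$$J_T\lesssim T\Lambda_D(T\varepsilon)\,\delta.\tag{4}$$

Consequently, the EOT plans $\pi,\pi'$ of any two pairs of marginals on the unit ball satisfy

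$$h^2(\pi,\pi')\lesssim\Lambda_D(\varepsilon)\big[\mathrm{TV}(\mathbb P,\mathbb P')+\mathrm{TV}(\mathbb Q,\mathbb Q')\big].\tag{5}$$

For all sufficiently small $\varepsilon$, the factor in (5) is optimal up to a universal constant.

### 3.2 Learning procedure

For two plans $\pi^f$ and $\pi^g$, the level sets of $b$ in (3) are those of $f-g$. They do not depend on the unknown $\mathbb P$. We can therefore score the candidates by Kolmogorov–Smirnov statistics.

**Algorithm 1 (Mixture of energy-based plans).**

1. For each $f\in\mathcal F$ and each source sample $x_i$, independently draw $y_i^f\sim\mu^f_{x_i}$. Let $\widehat{\mathbb Q}_f$ be the empirical measure of $y_1^f,\dots,y_N^f$, and let $\widehat{\mathbb Q}$ be that of the target sample.
2. Compute $s_f=\max_{g\in\mathcal F}\sup_t|(\widehat{\mathbb Q}_f-\widehat{\mathbb Q})(f-g>t)|$.
3. Return $\hat\pi(\cdot|x)=\sum_fw_f\,\mu_x^f$, with probability weights $w_f\propto e^{-ns_f^2}$.

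**Theorem 3 (Guarantee for the mixture).** For every $k$-bit problem, every realizable pair and all $N,M\ge1$, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)\lesssim\min\{k\Lambda_D(k\varepsilon),\,\varepsilon^{-1}\}\sqrt{k/n}.$$

### 3.3 Lower bounds for learned entropic plans

From now on, $\varepsilon_0,\gamma>0$ are sufficiently small universal constants and $\Lambda=\Lambda_D(\varepsilon)$.

**Theorem 4 (Minimax rate).** Let $\varepsilon\le\varepsilon_0$, $1\le k\le2^D$ and $k\Lambda^2\le n\le e^{\gamma\Lambda}$. Then

$$\mathfrak M\asymp\Lambda_D(\varepsilon)\sqrt{\frac{k}{\min(N,M)}}.$$

The lower bound holds even if the marginal with the larger sample is revealed exactly. It also holds for the smaller loss $\int h^2(\pi^*(\cdot|x),\hat\pi(\cdot|x))\,d\mathbb P(x)$, with unnormalized nonnegative kernels allowed.

For $D\ge3$, bound (2) is therefore optimal in $N$, $M$, $\varepsilon$ and $k$ simultaneously, throughout this range. Knowing the target does not remove the dependence on $N$. Any bound $A(\varepsilon)/n$ valid for all $1$-bit problems and all $n$ must have $A(\varepsilon)$ exponential in $1/\varepsilon$.

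Taking $k=1$ gives the worst-case number of samples needed to reach a small constant error when there are only two candidate potentials:

| Dimension | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Samples per marginal, up to constants | $\varepsilon^{-1}$ | $\varepsilon^{-2}/\log^4(1/\varepsilon)$ | $\varepsilon^{-2}$ |

The gain for $D\le2$ requires leaving the energy-guided parameterization.

**Theorem 5 (One potential does not suffice).** Let $D\ge1$, $\varepsilon\le\varepsilon_0$ and $1\le n\le e^{\gamma/\varepsilon}$. There is a $1$-bit problem on which every learner returning $\mu_x^{\hat f}$ has worst-case expected KL error $\gtrsim1/(\varepsilon\sqrt n)$. Here $\hat f$ may be any continuous function, inside or outside $\mathcal F$.

### 3.4 Unrestricted marginals

Following Leung et al. (2026), let $N=M=n$ and define

$$\mathfrak H=\inf_{\hat\rho\ge0}\ \sup_{\mathbb P,\mathbb Q}\ \mathbb E\int(\sqrt{\hat\rho}-\sqrt\rho)^2\,d(\mathbb P\times\mathbb Q).$$

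The supremum runs over all distributions on the unit ball, and $\rho$ is the density in (1). For $D>4$ and $\varepsilon\log n$ small, they obtain the rate $\min\{1,\varepsilon^{-D/4}n^{-1/2}\}$ up to logarithms. They use the unit cube and the cost $|x-y|^2$, which would change only the constants below.

**Theorem 6 (Coupling density in low dimension).** Let $\varepsilon\le\varepsilon_0$ and $\Lambda^2\le n\le e^{\gamma\Lambda}$. Then $\mathfrak H\gtrsim\Lambda_D(\varepsilon)/\sqrt n$ for every $D$. Moreover, $\mathfrak H\lesssim1/(\varepsilon\sqrt n)$ for $D\le3$, and $\mathfrak H\lesssim\log n/(\varepsilon\sqrt n)$ for $D=4$.

Hence the exponent $D/4$ fails in each dimension $D\le3$. In this range, the rate is $1/(\varepsilon\sqrt n)$ up to constants for $D=3$, and up to logarithms for $D=2,4$.

## 4 Related works

### 4.1 Statistical bounds for entropic OT

Puchkin et al. (2025) prove nearly $1/n$ KL bounds for parametric classes of potentials. They use an Ornstein–Uhlenbeck reference whose mixing rate times horizon is at least of order $\log\log n$. Rigollet & Stromme (2025) prove $1/n$ bounds in squared loss, with constants exponential in $1/\varepsilon$. Stromme (2023) obtains slower rates with polynomial dependence on $1/\varepsilon$ for general marginals.

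Leung et al. (2026) is the closest work. Their lower bound applies Assouad's lemma to many isolated pairs of atoms. We use the same testing scheme, and the example in Theorem 5 is essentially one such pair. The difference in Theorem 4 is the ladder joining the two atoms, which multiplies the Hellinger effect of each bit by its length. The upper bound in Theorem 6 combines their estimator with the convex-function entropy argument of Chizat et al. (2020). Our contribution to that theorem is the lower bound.

Algorithm 1 combines minimum-distance comparisons (Devroye & Lugosi, 2001) with the use of mixtures under KL loss (Yang & Barron, 1999).

### 4.2 Stability and critical values

Eckstein & Nutz (2022) prove Hölder stability of EOT plans through entropy estimates that are linear in $c/\varepsilon$. Theorem 2 identifies when the factor $1/\varepsilon$ is necessary in squared Hellinger distance. Its proof uses the cyclical invariance of Gibbs measures (Bernton et al., 2022) and Minty's change of variables $(x,y)\mapsto x+y$.

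The geometric threshold is classical. Whitney (1935) constructed a function that is nonconstant on an arc of critical points. On the other hand, the critical values of a planar $C^{1,1}$ function form a null set (Bates, 1993). A ladder is a discrete analogue of a critical set with values $\eta i$, so Theorem 1(a) is a quantitative counterpart of Bates's result.

The paths in Theorem 1(b) are Hilbert curves with Whitney-type gaps. For $D=3$ they are discrete versions of the snowflake curves of Assouad (1983). Bădoiu et al. (2006) accumulate isoperimetric gains across scales in their work on planar embeddings of ultrametrics, and our planar proof uses this idea in Sobolev form. To our knowledge, the sharp planar ladder estimate and its connection to EOT are new.

## 5 Discussion

Within the range of Theorem 4, the best possible worst-case improvement of (2) is a factor of order $\varepsilon^{-1/2}$ on the line, $\log^2(1/\varepsilon)$ in the plane, and a constant in higher dimension.

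The **limitations** are as follows. The hard marginals depend on $\varepsilon$ and $n$, and they have disconnected supports and very uneven masses. Regular marginals or particular network classes may allow better rates. Algorithm 1 assumes realizability and exact conditional sampling, and it enumerates the class. For unrestricted marginals, Theorem 6 leaves logarithmic gaps for $D=2,4$ and a polynomial gap for $D=1$.

## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- M. Bădoiu, J. Chuzhoy, P. Indyk, A. Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. *SoCG*, 2006.
- S. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. AMS*, 1993.
- E. Bernton, P. Ghosal, M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Math. J.*, 2022.
- E. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
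- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.
- P. K. Leung, R. Okada, S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- P. Mokrov, A. Korotin, A. Kolesov, N. Gushchin, E. Burnaev. Energy-guided entropic neural optimal transport. *ICLR*, 2024.
- M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2021.
- N. Puchkin, D. Suchkov, A. Naumov, D. Belomestny. Tight bounds for Schrödinger potential estimation in unpaired data translation. arXiv:2508.07392, 2025.
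- P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.
- A. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Proofs

### A.1 Proof of Theorem 1

**Part (a).** Comparing the endpoints gives $\eta(L-1)\le4$. This settles the cases $D\ge3$ and $\eta>1$. For $D=1$ the points are $\sqrt\eta$-separated, so $L\le1+2\eta^{-1/2}$.

Let $D=2$. Define $A_p$ as the infimum, over planar $1$-ladders of length $4^p$, of the area of the open $2^{p-1}$-neighbourhood of the ladder. Then $A_0=\pi/4$. We claim that

$$A_q\ge896^{-2}\,4^q(q+1)^2.\tag{6}$$

Fix a $1$-ladder of length $4^q$, and let $d(x)$ be the distance from $x$ to it. Fix $1\le p\le q$ and split the indices into consecutive blocks of size $m=4^p$. For a block $I$, put $\tau_i^I=\operatorname{dist}(i,\mathbb Z\setminus I)$ and

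$$u_I(x)=\max_{1\le i\le4^q}\big(\tau_i^I-4|x-z_i|^2\big)_+.$$

This function is Lipschitz and compactly supported. It has three further properties.

*The sets $\{u_I>0\}$ are disjoint and lie in $\{d<2^{p-1}\}$.* The inclusion follows from $\tau_i^I\le m/2$. Suppose that $u_I(x)>0$ and $u_{I'}(x)>0$ for distinct blocks, with maximizers $i\in I$ and $j\in I'$. Then

$$|z_i-z_j|^2\le2|x-z_i|^2+2|x-z_j|^2<\tfrac12(\tau_i^I+\tau_j^{I'})\le\tau_i^I+\tau_j^{I'}-1\le|i-j|,$$

which contradicts the ladder property.

*Almost everywhere, $|\nabla u_I|\le14d$.* At a point $x$ with $u_I(x)>0$, let $i$ be a maximizer, let $r=|x-z_i|$, and let $z_j$ be a nearest ladder point. Maximality of $i$ gives

$$4(r^2-d^2)\le\tau_i^I-\tau_j^I\le|i-j|\le(r+d)^2.$$

Hence $r\le5d/3$. If $u_I$ is differentiable at $x$, then $|\nabla u_I|=8r\le14d$. On $\{u_I=0\}$ the gradient vanishes almost everywhere.

*We have $\|u_I\|_2\ge\frac m8\sqrt{A_{p-1}}$.* The block contains $m/4$ consecutive indices with $\tau_i^I\ge3m/8$. The corresponding points form a $1$-ladder. On its $2^{p-2}$-neighbourhood, $u_I\ge3m/8-m/4=m/8$.

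Apply the planar Sobolev inequality $\|u\|_2\le\|\nabla u\|_1$ and sum over the blocks:

$$\frac{4^q}8\sqrt{A_{p-1}}\le14\int_{\{d<2^{p-1}\}}d(x)\,dx.$$

Divide by $2^{p-1}$ and sum over $p=1,\dots,q$. At each point, the sum of $d/2^{p-1}$ over those $p$ with $d<2^{p-1}$ is at most $2$. The right-hand sides therefore add up to at most $28$ times the area of $\{d<2^{q-1}\}$. Taking the infimum over ladders gives

$$\frac{A_q}{4^q}\ge\frac1{224}\sum_{p=0}^{q-1}\sqrt{\frac{A_p}{4^p}}.$$

Since $\sum_{p<q}(p+1)\ge(q+1)^2/4$ for $q\ge1$, claim (6) follows by induction.

Now take an $\eta$-ladder in the unit disc with $\eta\le1$. Rescale it by $\eta^{-1/2}$ and keep its first $4^q$ points, where $4^q\le L<4^{q+1}$. Since $4^q\le5/\eta$, the neighbourhood in (6) lies in a disc of radius $3\eta^{-1/2}$. Thus $L\log^2(eL)\lesssim1/\eta$. If $L\ge\eta^{-1/2}$, this gives $L\lesssim\Lambda_2(\eta)$. Otherwise $L<\eta^{-1/2}\lesssim\Lambda_2(\eta)$.

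**Part (b).** For $D=1$ take consecutive integers. It remains to treat $D\in\{2,3\}$, since higher dimensions contain $\mathbb R^3$.

We construct lattice paths $\Gamma_p\subset[0,B_p]^D$ from $0$ to $B_pe_1$ with $\ell_p$ unit steps. The path $\Gamma_0$ is a single step, so $B_0=\ell_0=1$. Put

$$g_p=\lceil2^{pD/2}\rceil,\qquad B_{p+1}=2B_p+g_p.$$

Place a cube of side $B_p$ in each corner of $[0,B_{p+1}]^D$. Label these cubes, and the corners of each cube, by binary strings. Visit the cubes in the order below. In each, run an isometric copy of $\Gamma_p$ between the two indicated adjacent corners.

| Cube ($D=2$) | 00 | 01 | 11 | 10 |
|---|---|---|---|---|
| Entry | 00 | 00 | 00 | 11 |
| Exit | 01 | 10 | 10 | 10 |

| Cube ($D=3$) | 000 | 001 | 011 | 010 | 110 | 111 | 101 | 100 |
|---|---|---|---|---|---|---|---|---|
| Entry | 000 | 000 | 000 | 011 | 011 | 110 | 110 | 101 |
| Exit | 001 | 010 | 010 | 111 | 111 | 100 | 100 | 100 |

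Each exit faces the next entry across a gap. Join the two by a straight connector of length $g_p$. This defines $\Gamma_{p+1}$, with $\ell_{p+1}=2^D\ell_p+(2^D-1)g_p$. The recursions give

$$2^{pD}\le\ell_p\le5\cdot2^{pD},\qquad \ell_{p+1}\le40g_p^2,\qquad B_p\ge g_p/3.$$

We check by induction that the vertices form a $\kappa$-ladder. Call the cubes and the connectors *pieces*.

- For two vertices in the same piece, use the induction hypothesis or the straightness of the connector.
- Consecutive pieces share a vertex $z_l$, and the connector leaves the cube along an outer normal. Hence $|z_i-z_j|^2\ge|z_i-z_l|^2+|z_l-z_j|^2\ge\kappa|i-j|$.
- Nonconsecutive pieces are disjoint boxes whose coordinate intervals have endpoints in $\{0,B_p,B_p+g_p,B_{p+1}\}$. Their distance is at least $\min(B_p,g_p)\ge g_p/3$. Hence $|z_i-z_j|^2\ge g_p^2/9\ge\kappa\ell_{p+1}\ge\kappa|i-j|$.

Finally, $2^p\le B_p\le(p+1)2^p$ for $D=2$, and $B_p\lesssim8^{p/2}$ for $D=3$. The largest $p$ with $\sqrt3B_p\le R$ therefore has $\ell_p\gtrsim\Lambda_D(R^{-2})$. ∎

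### A.2 Proof of Theorem 2

Say that $(x,y)$ *crosses* $t$ if $\min(a(x),b(y))\le t<\max(a(x),b(y))$.

**Lemma 1.** For finite measures as in (3), the pairs crossing any given level have $\nu$-mass at most $\delta$. Consequently, for $s\le t$,

$$\int_{\{a,b\in[s,t]\}}|a-b|\,d\nu\le(t-s)\delta.$$

*Proof.* The measure $\pi'-\pi$ has the sign of $a-b$. So the mass crossing $t$ equals $\int(\mathbf 1_{a>t}-\mathbf 1_{b>t})\,d(\pi'-\pi)$, which is at most $\delta$. Integrating over the levels gives the second claim. ∎

**Proof of (4).** By Lemma 1 we may assume $\delta>0$. Exchanging $\pi$ and $\pi'$ replaces $(a,b)$ by $(-a,-b)$. This preserves $\delta$, because the total masses agree. It therefore suffices to bound the total mass $\|\lambda\|$ of

$$\lambda=\min(a-b,T)\,\mathbf 1_{a>b}\,\nu.$$

We may assume $\|\lambda\|\ge15T\delta$. Let $m\ge1$ be the largest integer with $3(4m+1)T\delta\le\|\lambda\|$. We will find a $T\varepsilon$-ladder of length at least $m/2$.

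*Step 1: separated groups of pairs.* The function $G(t)=\lambda(b\le t)$ is nondecreasing and right-continuous. By Lemma 1 its jumps are at most $T\delta$. For $1\le j\le4m+1$ let $t_j=\min\{t:G(t)\ge3jT\delta\}$. Then $G(t_j)\le(3j+1)T\delta$. Hence $\lambda(t_j<b\le t_{j+1})\ge2T\delta$ for $j\le4m$.

The pairs crossing $t_{j+1}$ have $\lambda$-mass at most $T\delta$. So the set

$$E_j=\{t_j<b<a\le t_{j+1}\}$$

satisfies $\lambda(E_j)\ge T\delta$. This implies $\pi'(E_j)\ge\nu(E_j)\ge\delta$. By the second claim of Lemma 1, it also implies $t_{j+1}-t_j\ge T$.

*Step 2: exchanging partners.* For $i=1,\dots,m$, independently draw $(x_i,y_i)$ from $\pi'$ conditioned on $E_{4i}$. Fix $i<j$, and put $r=j-i$, $t=t_{4i+1}$ and $g=3rT$. Since $t_{4j}\ge t+g$, we have

$$(x_j,y_i)\in U_+=\{b\le t,\ a>t+g\},\qquad(x_i,y_j)\in U_-=\{a\le t,\ b>t+g\}.$$

All pairs in $U_\pm$ cross $t$. Also, $\nu\ge(1-e^{-g})\pi'$ on $U_+$ and $\nu\ge(e^g-1)\pi'$ on $U_-$. Lemma 1 gives $\pi'(U_+)\pi'(U_-)\le2\delta^2e^{-g}$.

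Because $\pi'$ is Gibbs for the quadratic cost,

$$e^{-\langle x-x',y-y'\rangle/\varepsilon}\,\pi'(dx,dy)\,\pi'(dx',dy')=\pi'(dx,dy')\,\pi'(dx',dy).$$

Integrating over $E_{4i}\times E_{4j}$ gives

$$\mathbb E\,e^{-\langle x_i-x_j,y_i-y_j\rangle/\varepsilon}\le\frac{\pi'(U_+)\pi'(U_-)}{\pi'(E_{4i})\pi'(E_{4j})}\le2e^{-3rT}.$$

*Step 3: extracting a ladder.* Call $(i,j)$ bad if $\langle x_i-x_j,y_i-y_j\rangle<T\varepsilon r$. By Markov's inequality this has probability at most $2e^{-2r}$. The expected number of bad pairs is at most $m\sum_{r\ge1}2e^{-2r}<m/2$.

Choose an outcome with fewer than $m/2$ bad pairs, and delete one index from each of them. The remaining midpoints $z_i=(x_i+y_i)/2$ lie in the unit ball and satisfy

$$|z_i-z_j|^2\ge\langle x_i-x_j,y_i-y_j\rangle\ge T\varepsilon|i-j|.$$

Relabelling them in order only decreases the index distances, so they form a $T\varepsilon$-ladder. Theorem 1(a) gives $m\lesssim\Lambda_D(T\varepsilon)$. Since $\|\lambda\|<3(4m+5)T\delta$, this proves (4).

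**Proof of (5).** For plans related as in (3),

$$h^2(\pi,\pi')=\int\tanh(|a-b|/4)\,d\nu\le J_1,$$

and $\delta$ is at most the sum of the two total variation distances. So (4) with $T=1$ gives (5).

For general marginals, replace $\mathbb P,\mathbb P'$ by $(1-s)\mathbb P+s\mathbb P'$ and $(1-s)\mathbb P'+s\mathbb P$, and do the same for $\mathbb Q,\mathbb Q'$. The total variation distances do not increase. By (1), the new plans are related as in (3) with bounded $a,b$. EOT plans converge weakly when their marginals converge in $W_2$ (Eckstein & Nutz, 2022, Theorem 3.7(i)), and $h^2$ is weakly lower semicontinuous. Letting $s\to0$ proves (5).

Optimality is shown at the end of A.4. ∎

### A.3 Proof of Theorem 3

Let $\pi^*=\pi^{f^*}$ with $f^*\in\mathcal F$, and let $\mathbb Q_f$ be the second marginal of $\pi^f$. For each $f$, the points $y_i^f$ are i.i.d. from $\mathbb Q_f$. Define

$$\xi=\max_{f,g\in\mathcal F}\Big[\sup_t|(\widehat{\mathbb Q}_f-\mathbb Q_f)(f-g>t)|+\sup_t|(\widehat{\mathbb Q}-\mathbb Q)(f-g>t)|\Big],\qquad T=k+n\xi^2.$$

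An empirical distribution function of $n$ samples has uniform error above $u$ with probability at most $2e^{-2nu^2}$ (Massart, 1990). A union bound gives $\Pr(n\xi^2>v)\le4^{k+1}e^{-v/2}$. Hence $\mathbb ET^{1/2}\lesssim k^{1/2}$ and $\mathbb ET^{3/2}\lesssim k^{3/2}$.

**The weights.** Since $\mathbb Q_{f^*}=\mathbb Q$, we have $s_{f^*}\le\xi$. So $\Sigma=\sum_fe^{-ns_f^2}$ lies in $[e^{-n\xi^2},2^k]$. It follows that

$$w_{f^*}\ge e^{-T},\qquad n\sum_fw_fs_f^2=-\log\Sigma-\sum_fw_f\log w_f\le T.$$

Write $r_f=d\pi^f/d\pi^*=e^{a-b}$, where $b=(f^*-f)/\varepsilon$ and $a=\log Z(f^*,\cdot)-\log Z(f,\cdot)$. Both $a$ and $b$ take values in $[-2/\varepsilon,2/\varepsilon]$. Let $\delta_f$ and $J_T(f)$ be the quantities (3) for this pair of plans. The first marginals agree, so $\delta_f\le s_f+\xi$. Therefore

$$\sum_fw_f\delta_f\le2\sqrt{T/n}.\tag{7}$$

**The mixture.** Let $\Phi(r)=r-1-\log r$ for $r\ge e^{-T}$. Extend $\Phi$ to $[0,e^{-T}]$ by its tangent line at $e^{-T}$. Then $\Phi$ is convex, $\Phi(0)=T$, and

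$$\Phi(r)\le|r-1|\min(|\log r|,T).$$

For $r\ge e^{-T}$ this follows from $r-1\le r\log r$, together with $\Phi(r)\le r-1$ when $r\ge1$. On $[0,e^{-T}]$ both sides are affine, and the inequality holds at the endpoints.

Since $\sum_fw_fr_f\ge w_{f^*}\ge e^{-T}$, Jensen's inequality gives

$$\mathrm{KL}(\pi^*\|\hat\pi)=\int\Phi\Big(\sum_fw_fr_f\Big)d\pi^*\le\sum_fw_fJ_T(f).$$

By (4) and $T\ge k$, we have $J_T(f)\lesssim T\Lambda_D(k\varepsilon)\delta_f$. By Lemma 1, we also have $J_T(f)\le4\delta_f/\varepsilon$. Combining each estimate with (7) and taking expectations proves the theorem. ∎

### A.4 Proof of Theorem 4

The upper bound follows from Theorem 3. For $D\le2$ we have $k\le4$ and use the first term of the minimum. For $D\ge3$ we use the second.

For the lower bound, set

$$\beta=\kappa/8,\qquad w=\frac{\omega}{\sqrt{nk}},\qquad\Delta=\frac{\beta w}{16}.$$

We choose the universal constants $\omega$, $\gamma$, $\varepsilon_0$ sufficiently small, in this order. The hypotheses give $k\le n\le e^{\gamma\Lambda}\le e^{\gamma/\varepsilon}$, and hence $w\ge\omega e^{-\gamma\Lambda}$. We first build discrete marginals and then make them absolutely continuous.

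**Step 1: the support.** Apply Theorem 1(b) with $R=1/(100\sqrt\varepsilon)$. Shorten the ladder so that its length $L$ is divisible by $4$ and $\Lambda\lesssim L\le\Lambda$. Since $n\ge k\Lambda^2$, we have $kLw\le\omega$.

By volume, a maximal $1/8$-separated subset of the ball of radius $1/4$ has at least $2^D$ points. Choose $k$ of them, $o_1,\dots,o_k$. *Block* $u$ consists of the points

$$v_{u,i}=o_u+\sqrt\varepsilon z_i,\qquad1\le i\le L.$$

Within a block, the kernel $e^{-c/\varepsilon}$ is at most $e^{-4\beta|i-j|}$. It is at least $1/2$ when $|i-j|\le1$. Costs within a block are at most $c_{\rm in}=0.0002$, and costs between blocks are at least $c_{\rm in}+1/200$.

**Step 2: little mass passes between blocks.** Consider a probability matrix $\alpha(x)\alpha'(y)e^{-c(x,y)/\varepsilon}$ on these points. Suppose that each block has the same mass under both marginals. We claim that the total mass between distinct blocks is at most

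$$\zeta=k^3e^{-1/(200\varepsilon)}\le\Delta/2.\tag{8}$$

The last inequality holds for $\gamma\le1/1000$ and small $\varepsilon_0$.

Let $A_u,A'_u$ be the sums of $\alpha,\alpha'$ over block $u$. The mass within block $u$ is at most one, so $A_uA'_u\le e^{c_{\rm in}/\varepsilon}$. Order the blocks by increasing $A_u$. If $u$ precedes $u'$, then $A_uA'_{u'}\le A_{u'}A'_{u'}\le e^{c_{\rm in}/\varepsilon}$. So the mass from $u$ to $u'$ is at most $e^{-1/(200\varepsilon)}$.

The total forward mass is thus at most $k^2e^{-1/(200\varepsilon)}$. Across each of the $k-1$ cuts of the order, the backward mass equals the forward mass. Summing proves the claim.

**Step 3: the marginals.** For $W\ge w$, define

$$s_i^2=\max\{w,\;We^{-2\beta\min(i-1,L-i)}\},\qquad\pi_0(v_{u,i},v_{u',j})=s_is_j\,e^{-c(v_{u,i},v_{u',j})/\varepsilon}.$$

We have $s_j\le s_ie^{\beta|i-j|}$. So the total mass within blocks is

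$$\lesssim k\sum_is_i^2\lesssim kW+\omega.$$

At $W=w$, the mass between blocks is at most $(kL)^2we^{-1/(200\varepsilon)}\le\omega$. The total mass at $W=w$ is therefore less than one if $\omega$ is small.

By continuity, choose $W>w$ so that $\pi_0$ has mass one. Then $W\le1$. The matrix $\pi_0$ is symmetric, so (8) applies to it. The last display then gives $W\gtrsim1/k$, with a constant independent of small $\omega$.

Let $S$ be the common marginal of $\pi_0$. It is at least $w$ at every point and at least $W$ at the endpoints of each block. For $\sigma\in\{\pm1\}^k$ put

$$S_\sigma=S+\Delta\sum_u\sigma_u(\mathbf 1_{v_{u,1}}-\mathbf 1_{v_{u,L}}).$$

Then $S/2\le S_\sigma\le2S$. Let $\pi_\sigma$ be the EOT plan from $S_\sigma$ to $S$. It also satisfies (8).

The weights are constant in the middle of each block:

$$s_i^2=w\qquad\text{for }L/4\le i\le3L/4.\tag{9}$$

Indeed, $L\gtrsim\Lambda$ gives $e^{-2\beta(L/4-1)}\le\omega e^{-\gamma\Lambda}\le w$ when $\gamma$ and $\varepsilon_0$ are small.

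**Step 4: long jumps remain rare.** Fix $u$, and restrict $\pi_0$ and $\pi_\sigma$ to pairs of points in block $u$. By (1), $\pi_\sigma(i,j)=e^{a_i-b_j}\pi_0(i,j)$ for some numbers $a_i,b_j$.

For these two restrictions, the quantity $\delta$ in (3) is at most $\Delta+2\zeta\le2\Delta$. Every entry with $a_i\ne b_j$ crosses some level. So Lemma 1 gives

$$|\pi_\sigma(i,j)-\pi_0(i,j)|\le2\Delta\qquad\text{for all }i,j.$$

When $|i-j|\le1$, we have $\pi_0(i,j)\ge w/2$. Hence $|e^{a_i-b_j}-1|\le\beta/4$, and so $|a_i-b_j|\le\beta/2$. Summing along the sequence $a_1,b_1,a_2,b_2,\dots$ gives $|a_i-b_j|\le\beta|i-j|+\beta/2$ for all $i,j$. Therefore

$$\pi_\sigma(i,j)\le2s_is_je^{-3\beta|i-j|}.\tag{10}$$

**Step 5: the plans are separated.** Define $\chi(v_{u,i})=\min\{(i-L/4)_+,L/2\}$, and set $\chi=0$ on the other blocks. Let $g(x,y)=\chi(y)-\chi(x)$ if both points lie in block $u$, and $g(x,y)=0$ otherwise. The marginal constraints give

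$$\int(\chi(y)-\chi(x))\,d\pi_\sigma=\int\chi\,d(S-S_\sigma)=\sigma_u\Delta L/2.$$

Pairs from different blocks contribute at most $\zeta L/2$ in absolute value. Hence $\sigma_u\int g\,d\pi_\sigma\ge\Delta L/4$.

If $g(v_{u,i},v_{u,j})\ne0$, some index between $i$ and $j$ lies in $[L/4,3L/4]$. By (9), $s_is_j\le we^{\beta|i-j|}$ in that case. Then (10) gives

$$\int g^2d\pi_\sigma\le2w\sum_{i,j}|i-j|^2e^{-2\beta|i-j|}\lesssim Lw.$$

Let $\sigma,\sigma'$ differ only in coordinate $u$. Let $h_u$ be the Hellinger distance between the restrictions of $\pi_\sigma$ and $\pi_{\sigma'}$ to pairs in block $u$. By Cauchy–Schwarz,

$$(\Delta L/2)^2\le\Big(\int g\,d(\pi_\sigma-\pi_{\sigma'})\Big)^2\le2h_u^2\int g^2\,d(\pi_\sigma+\pi_{\sigma'}).$$

Since $\Delta\asymp w$, we obtain

$$h_u^2\gtrsim Lw.\tag{11}$$

**Step 6: a realizable continuous problem.** If $N\le M$, take $(\mathbb P_\sigma,\mathbb Q_\sigma)=(S_\sigma,S)$. Otherwise take $(\mathbb P_\sigma,\mathbb Q_\sigma)=(S,S_\sigma)$. The second choice transposes the plans and preserves (11).

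Replace every atom by the uniform distribution on a closed ball of radius $r$, with $r$ so small that the balls are disjoint. Let $\mathcal X=\mathcal Y$ be their union. We keep the same notation for the marginals and the blocks.

Let $\tilde\pi_\sigma$ be the discrete plan spread uniformly over products of balls. Let $\pi_\sigma^r$ be the EOT plan of the new marginals. Write $\tilde c(x,y)$ for the cost between the centres of the balls containing $x$ and $y$. The two plans have equal marginals. Their log-ratio is $(\tilde c-c)/\varepsilon$ plus a bounded function of $x$ and a bounded function of $y$. Thus

$$\mathrm{KL}(\pi^r_\sigma\|\tilde\pi_\sigma)+\mathrm{KL}(\tilde\pi_\sigma\|\pi^r_\sigma)=\varepsilon^{-1}\int(\tilde c-c)\,d(\pi^r_\sigma-\tilde\pi_\sigma)\longrightarrow0\qquad(r\to0).$$

Fix $r\le1/10$ small enough that (11) holds for the plans $\pi_\sigma^r$, with a smaller universal constant.

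Let $q_\sigma$ be the density of $\mathbb Q_\sigma$, and let $\psi_\sigma$ be the target potential in (1). Then $\pi^r_\sigma=\pi^{f_\sigma}$ for the continuous function $f_\sigma=\psi_\sigma+\varepsilon\log q_\sigma$. Its oscillation is at most $\frac12+\varepsilon\log(2/w)\le2$. After subtracting constants, the functions $f_\sigma$ form a $k$-bit problem in which all our pairs are realizable.

**Step 7: Assouad's argument.** Let $K_\sigma=\pi^r_\sigma(\cdot|x)$. For nonnegative kernels define the pseudometric $d_u$ by

$$d_u^2(K,K')=\int_{\text{block }u}h^2\big(K(\cdot|x),K'(\cdot|x)\big)\,dS(x).$$

Let $\sigma,\sigma'$ differ only in coordinate $u$. The triangle inequality and $\mathbb P_\sigma\le2S$ give

$$h_u\le\sqrt2\,d_u(K_\sigma,K_{\sigma'})+h(\mathbb P_\sigma,\mathbb P_{\sigma'}).$$

Here $h^2(\mathbb P_\sigma,\mathbb P_{\sigma'})\le4\Delta\le w$. Since $L$ is large, (11) implies $d_u^2(K_\sigma,K_{\sigma'})\gtrsim Lw$.

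On the other hand,

$$\mathrm{KL}(S_\sigma\|S_{\sigma'})\le\chi^2(S_\sigma\|S_{\sigma'})\le16\Delta^2/W\lesssim\omega^2/n.$$

Only the sample of size $n$ depends on $\sigma$, so revealing the other marginal gives no information. By Pinsker's inequality, the two laws of the data are within total variation $1/2$ if $\omega$ is small. Every estimator $\hat K$ therefore satisfies

$$\mathbb E_\sigma d_u^2(\hat K,K_\sigma)+\mathbb E_{\sigma'}d_u^2(\hat K,K_{\sigma'})\ge\tfrac14d_u^2(K_\sigma,K_{\sigma'})\gtrsim Lw.$$

Since $\mathbb P_\sigma\ge S/2$, the Hellinger loss under $\sigma$ is at least $\frac12\sum_ud_u^2(\hat K,K_\sigma)$. Averaging over $\sigma$ gives an expected loss

$$\gtrsim kLw\asymp\Lambda\sqrt{k/n}.$$

For Markov kernels the KL loss is at least the Hellinger loss. This proves Theorem 4.

**Optimality in Theorem 2.** Take $k=1$ and $N=M=\lceil\Lambda^2\rceil$, which is admissible for small $\varepsilon$. The two plans have the same target, and their sources are at total variation distance $2\Delta$. By (11), their squared Hellinger distance is $\gtrsim Lw\asymp\Lambda\Delta$. ∎

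### A.5 Proof of Theorem 5

Let $\mathcal X=\mathcal Y=B_+\cup B_-$, where $B_\pm$ are the closed balls of radius $1/20$ around $\pm e_1/2$. Costs between the balls exceed costs within a ball by at least $1/4$.

Put $\Delta=1/(8\sqrt n)$. Let the marginal with the larger sample be uniform on $B_+\cup B_-$. Let the other marginal be uniform on each ball and give $B_+$ mass $\frac12+\Delta$ or $\frac12-\Delta$. The potentials $\psi+\varepsilon\log q$ of these two hypotheses have oscillation at most $2$. After centring, they form a $1$-bit problem.

The KL divergence between the two laws of the data is at most $18n\Delta^2$, so their total variation distance is at most $1/2$. By the marginal constraints, one optimal plan gives mass at least $\Delta$ to $B_+\times B_-$. The other gives mass at least $\Delta$ to $B_-\times B_+$.

Take any continuous $f$. If $\int_{B_+}e^{f/\varepsilon}\ge\int_{B_-}e^{f/\varepsilon}$, then $\mu_x^f(B_-)\le e^{-1/(4\varepsilon)}$ for all $x\in B_+$. Otherwise the same holds with the balls exchanged. So under one hypothesis, determined by $f$, some event has $\pi^*$-probability $p\ge\Delta$ and $\pi^f$-probability $p'\le e^{-1/(4\varepsilon)}$. For small $\gamma$ and $\varepsilon_0$, data processing gives

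$$\mathrm{KL}(\pi^*\|\pi^f)\ge p\log(p/p')-p\ge p\Big(\frac1{4\varepsilon}+\log\Delta-1\Big)\ge\frac\Delta{8\varepsilon}.$$

The laws of the learner's output under the two hypotheses are within total variation $1/2$. Under one of them, the learner therefore incurs this loss with probability at least $1/4$. ∎

### A.6 Proof of Theorem 6

**Lower bound.** Use the construction in A.4 with $k=1$ and $N=M$, so that the target $\mathbb Q$ is fixed. An estimator $\hat\rho$ defines the nonnegative kernel $\hat\rho(x,y)\,d\mathbb Q(y)$. The Hellinger loss of this kernel in Theorem 4 equals the loss defining $\mathfrak H$. Hence $\mathfrak H\gtrsim\Lambda/\sqrt n$.

**Upper bound.** We use the estimator of Leung et al. (2026). To compute $\hat\rho(x,y)$, add $x$ and $y$ to the respective samples and evaluate the resulting empirical coupling density at $(x,y)$.

Let $\mathbb P',\mathbb Q'$ be independent empirical measures of $n+1$ points each, and let $\rho'$ be their coupling density. By exchangeability, the risk of $\hat\rho$ equals

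$$\mathbb E\int(\sqrt{\rho'}-\sqrt\rho)^2d(\mathbb P'\times\mathbb Q')\le\mathbb E\int\Big(\rho'\log\frac{\rho'}\rho-\rho'+\rho\Big)d(\mathbb P'\times\mathbb Q')=\frac{\mathbb EV(\mathbb P',\mathbb Q')-V(\mathbb P,\mathbb Q)}\varepsilon.$$

The last equality uses (1), the marginal constraints for $\rho'$, and $\mathbb E\int\rho\,d(\mathbb P'\times\mathbb Q')=1$.

By (1), every potential has the form $|\cdot|^2/2-u$ plus a constant, where $u$ is convex and $1$-Lipschitz with $u(0)=0$. Let $\mathcal G$ be the class of all such functions $|\cdot|^2/2-u$. Changing one marginal at a time in the dual formula for $V$ gives

$$V(\mathbb P',\mathbb Q')-V(\mathbb P,\mathbb Q)\le\sup_{g\in\mathcal G}\int g\,d(\mathbb P'-\mathbb P)+\sup_{g\in\mathcal G}\int g\,d(\mathbb Q'-\mathbb Q).$$

On the unit ball, the logarithm of the uniform $\eta$-covering number of $\mathcal G$ is at most $C_D\eta^{-D/2}$ (Bronshtein, 1976). For $D\le4$, Dudley's entropy bound shows that each expected supremum is

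$$\lesssim n^{-1/2}+n^{-1/2}\int_{n^{-1/2}}^2\eta^{-D/4}\,d\eta.$$

This is $O(n^{-1/2})$ for $D\le3$ and $O(n^{-1/2}\log n)$ for $D=4$. ∎
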